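\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ploc}{\varphi_{\mathrm{local}}}
\newcommand{\pglob}{\varphi_{\mathrm{global}}}
\newcommand{\uand}{u_{\wedge}}
\newcommand{\uor}{u_{\vee}}

\title{Inconsistency of Feature Importance by Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature importance scores are used to explain both single outcomes and whole
populations, and one would like the second kind of explanation to be the
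average of the first. Harel, Obolski and Gilad-Bachrach proved that this
requirement conflicts with the properties that define Marginal Contribution
Importance (MCI). Their proof combines the uniqueness theorem for MCI, two
lemmas, and a numerical example showing that MCI is not linear.

This paper derives the conflict directly from the identity
$(a\text{ AND }b)+(a\text{ OR }b)=a+b$. The properties force a total importance
of at least $2$ on the left and at most $1$ on the right. The proof uses neither
the uniqueness theorem nor the formula for MCI, and it allows the local and
global scores to differ. It also works under weaker properties that no longer
determine the score.
\end{abstract}

\section{Introduction}

A \emph{feature importance} score summarizes in one number how much a feature
matters for a prediction. Many such scores start from a value $u(S)$ for each
subset $S$ of a feature set $G$, and then combine the increments
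\[
\Delta(u,f,S)=u(S\cup\{f\})-u(S),\qquad S\subseteq G\setminus\{f\}.
\]
Bivariate association takes the increment at the empty set, and ablation takes
it at the set of all other features. SHAP~\citep{lundberg} takes a weighted mean
of the increments, and MCI~\citep{catav} takes the largest one
(see Table~\ref{tab:scores}).

\begin{table}[ht]
\centering
\caption{Four common scores and two auxiliary ones. Sums and maxima range over
$S\subseteq G\setminus\{f\}$. The last four columns give the score of $a$ when
$G=\{a,b\}$, for the functions defined in~\eqref{eq:games}. Only the last two
scores appear in the proof of Theorem~\ref{thm:main}.}
\label{tab:scores}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\toprule
Name & Score of $f$ & $\uand$ & $\uor$ & $u_a$ & $u_b$\\
\midrule
Bivariate & $\Delta(u,f,\emptyset)$ & 0 & 1 & 1 & 0\\
Ablation & $\Delta(u,f,G\setminus\{f\})$ & 1 & 0 & 1 & 0\\
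Shapley & $\sum_S \frac{|S|!\,(|G|-|S|-1)!}{|G|!}\,\Delta(u,f,S)$
        & $\frac12$ & $\frac12$ & 1 & 0\\
MCI & $\max_S\Delta(u,f,S)$ & 1 & 1 & 1 & 0\\
\midrule
Total value & $u(G)$ & 1 & 1 & 1 & 1\\
Sum of increments & $\sum_S\Delta(u,f,S)$ & 1 & 1 & 2 & 0\\
\bottomrule
\end{tabular}
\end{table}

\citet{harel} asked whether scores can agree across settings. Their main theorem
concerns \emph{local} scores, which explain one instance, and \emph{global}
scores, which explain a distribution. It says that the MCI properties are
incompatible with global values and scores being the means of local ones. In its
full form, where the local and global scoring rules may differ, their proof has
four parts. The uniqueness theorem of \citet{catav} identifies the global rule
as MCI. One lemma shows that the two rules agree on monotone local values. A
second lemma shows that the global rule commutes with expectation. Finally, MCI
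is computed on two set functions and on their average, and is found not to
commute with it. We know of no other proof in the literature.

Several earlier ideas enter our argument. The use of point masses and two-point
distributions is taken from \citet{harel}. The weakness of bivariate association
under synergy, and of ablation under redundancy, is discussed by \citet{covert}
and by \citet{catav}, who also observe that MCI dominates both scores and is
sub-additive. The equality at the center of our proof is an instance of the
transfer axiom, with which \citet{dubey} characterized the Shapley value on
simple games. The impossibility results of \citet{bilodeau} and \citet{caraker}
address other requirements, namely inferring model behavior and ranking features
stably.

Our proof compares four set functions. For two distinct features $a,b$, let
\begin{equation}\label{eq:games}
\begin{aligned}
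\uand(S)&=\one[a\in S\text{ and }b\in S], &\qquad u_a(S)&=\one[a\in S],\\
\uor(S)&=\one[a\in S\text{ or }b\in S], & u_b(S)&=\one[b\in S].
\end{aligned}
\end{equation}
By inclusion--exclusion,
\begin{equation}\label{eq:ie}
\uand+\uor=u_a+u_b.
\end{equation}
A global score therefore cannot tell a population split evenly between $\uand$
and $\uor$ from one split evenly between $u_a$ and $u_b$. The MCI properties
require it to do so.

Section~\ref{sec:framework} fixes notation. Section~\ref{sec:lg} states the
local-global inconsistency and explains the argument. For completeness,
Section~\ref{sec:dm} treats the second theorem of \citet{harel}, on data and
models; the argument there is essentially theirs. Appendix~\ref{app:properties}
lists the MCI and SHAP properties, and Appendix~\ref{app:proofs} contains the
complete proofs.

The paper contributes (1) a proof of the full local-global inconsistency that
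needs no auxiliary result and never determines the score, and (2) by the same
proof, the inconsistency for scores that are only required to be minimal in
comparison with linear ones.

\section{Framework}\label{sec:framework}

We work in the extended framework of \citet[Appendix~C]{harel}. Let $\F$ be a
finite set of features, $\X\subseteq\mathbb{R}^{\F}$ an input space, and $\D$ a
distribution of labeled instances $(x,y)$. Labels matter only for the data-model
relation. Elsewhere we attach a fixed label to every instance and omit it.

A \textbf{game} on $G\subseteq\F$ is a function $u:2^G\to\mathbb{R}$ with
$u(\emptyset)=0$ and $u(S)\le u(T)$ whenever $S\subseteq T$. All values and
increments of a game are non-negative. For $H\subseteq G$, we write $u|_H$ for
the restriction of $u$ to the subsets of $H$.

A \textbf{value function} $\nu$ provides, for each $\D$, a local value
$\nu(\D,x)$ at every instance and a global value $\nu(\D,\X)$. Each of these is a
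real function on $2^{\F}$. We call $\nu$ \emph{valid} if its global values are
games.

An \textbf{importance function} maps a set function $u$ and a feature $f$ to a
real score. We use two, $\ploc$ and $\pglob$, and do not assume that they are
equal. The global one is defined on games on all subsets of $\F$, so that
features can be eliminated.

\section{The Local-Global relation}\label{sec:lg}

If a feature matters for a population, it should matter to the same degree, on
average, for the members of that population. \citet{harel} impose this
requirement on both values and scores.

\subsection{Expected properties}

\begin{property}[Value Consistency]\label{p:value}
For every $\D$,
\[
\nu(\D,\X)=\E_{x\sim\D}\,[\nu(\D,x)],
\]
and each local value $\nu(\D,x)$ also occurs as the local value at the atom of
some point mass.
\end{property}

\begin{property}[Importance Consistency]\label{p:importance}
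For every $\D$ and every $f\in\F$,
\[
\pglob(\nu(\D,\X),f)=\E_{x\sim\D}\,[\ploc(\nu(\D,x),f)].
\]
\end{property}

\subsection{The local-global inconsistency}

There are three MCI properties, stated formally in Appendix~\ref{app:mci}.
\emph{Marginal Contribution} says that a score is at least the ablation score.
\emph{Elimination} says that discarding other features cannot raise it.
\emph{Minimalism} says that it is at most every other score with these two
properties.

The zero value function, scored by MCI, meets every requirement. The
inconsistency therefore means that some value function admits no acceptable
score, and this is what the counter-example of \citet{harel} establishes.

\begin{theorem}[{\citet[Theorem~1 and Appendix~C]{harel}}]\label{thm:main}
Value Consistency, Importance Consistency and the MCI properties are
incompatible. Precisely, let $|\F|\ge2$, and let $\X$ be $\{0,1\}^{\F}$ or any
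other input space with at least four instances. There is a valid, Value
Consistent $\nu$ for which no pair $\ploc,\pglob$ is Importance Consistent while
$\pglob$ has the MCI properties.
\end{theorem}

\begin{proof}[Proof sketch]
Give four instances the local values in~\eqref{eq:games}, and put
$I(u)=\pglob(u,a)$. Then
\[
1+1\;\le\;I(\uand)+I(\uor)\;=\;I(u_a)+I(u_b)\;\le\;1+0.
\]
The first inequality comes from Marginal Contribution and Elimination, and the
equality from consistency and~\eqref{eq:ie}. The last inequality is Minimalism,
applied against the total value at $u_a$ and against the sum of increments at
$u_b$. Appendix~\ref{app:main} checks each step.
\end{proof}

\subsection{Discussion of the local-global relation}

The earlier proof locates the conflict in the maximum that defines MCI. This
suggests a repair. Call an importance function \emph{linear} if, for each $G$ and
$f$, it is a fixed linear combination of the values $u(S)$. Such functions
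commute with expectation, so one might require minimality only in comparison with
them. Both competitors in our proof are linear, so the repair fails.

\begin{corollary}\label{cor:linear}
Theorem~\ref{thm:main} remains true if Minimalism is required only against linear
importance functions.
\end{corollary}

These weaker properties do not force the score to be MCI, so the corollary cannot
be reached by first identifying the score. Indeed, let $\psi$ be the pointwise
infimum of all linear functions that satisfy Marginal Contribution and
Elimination. Both inequalities pass to the infimum, so $\psi$ has the weaker
properties. Each of these linear functions gives $a$ a score of at least $1+1$ on
$\uand+\uor$, and hence so does $\psi$. By~\eqref{eq:ie} every increment of $a$ in
this game is $1$, so MCI gives it the score $1$.

Input spaces with only two or three instances do not escape
Theorem~\ref{thm:main} either, if MCI is used as the competitor. Keep only the
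instances carrying $\uand$ and $\uor$. As in the proof, the local score of $a$ is
at least $1$ at both, so its global score under their even mixture is at least
$1$. The global value of this mixture is $(u_a+u_b)/2$, where every increment of
$a$ is $\frac12$. The largest increment satisfies Marginal Contribution and
Elimination, since the maximum includes the ablation increment and restriction
only removes candidates. Minimalism thus bounds the global score by $\frac12$, a
contradiction. This variant is close to the counter-example of \citet{harel},
whose two local values are $\uand+u_b$ and $\uor$.

\section{The Data-Model relation}\label{sec:dm}

A model that never errs might be expected to receive the same explanation as the
data. Fix $\D$. Call a model $\M$ \emph{perfect} if $\M(x)=y$ almost surely. Say
that $\M$ \emph{ignores} $f$ if $\M(x)=\M(x')$ whenever $x,x'\in\X$ differ only in
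$f$. Let $z$ be either an instance or $\X$, and let $\varphi$ be the corresponding
local or global importance function. We write $\nu^{\D}(z)$ and $\nu^{\M}(z)$ for
the set functions that describe the data and the model at $z$.

\subsection{Expected properties}

\begin{property}[Data-Model Consistency]\label{p:dm}
For every perfect $\M$ and every $f\in\F$,
\[
\varphi(\nu^{\D}(z),f)=\varphi(\nu^{\M}(z),f).
\]
\end{property}

\subsection{The data-model inconsistency}

The SHAP properties used by \citet{harel} are Triviality and Dummy Feature
(Appendix~\ref{app:shap}).

\begin{theorem}[{after \citet[Theorem~2]{harel}}]\label{thm:dm}
Suppose that each feature is ignored by some perfect model. If Data-Model
Consistency and the SHAP properties hold at $z$, then $\nu^{\D}(z)\equiv0$.
\end{theorem}

The proof is in Appendix~\ref{app:dm}. \citet{harel} choose the data inside their
proof, taking two identical features $f_0,f_1$ with
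$y=h(x_{f_0})=h(x_{f_1})$. Such data satisfy our hypothesis: the model
$h(x_{f_1})$ ignores $f_0$, and the model $h(x_{f_0})$ ignores every other
feature. A related conflict between dependent features and the dummy axiom
appears in \citet[Example~3.3]{najmi}.

\subsection{Discussion of the data-model relation}

For these properties, the hypothesis on $\D$ cannot be weakened. Suppose that no
perfect model ignores the feature $a$. At every $z$, put $\nu^{\D}(z)=u_a$. Put
$\nu^{\M}(z)=0$ if $\M$ ignores $a$, and $\nu^{\M}(z)=u_a$ otherwise. Let $\varphi$
be the Shapley score, which vanishes on the zero game and satisfies
$\varphi(u_a,f)=\one[f=a]$. Then Properties~\ref{p:dm}, \ref{p:trivial}
and~\ref{p:dummy} hold, but $\nu^{\D}(z)\not\equiv0$.

\section{Conclusion}

The local-global inconsistency follows from inclusion--exclusion on two features.
A consistent score that never exceeds the total value, and that gives nothing to
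a feature with no increments, has at most one unit of importance to divide
between AND and OR. Ablation assigns it to AND, bivariate association assigns it
to OR, and the Shapley score splits it evenly. The MCI properties demand a full
unit for each. Any consistent alternative must relax one of these four bounds.

\appendix

\section{Additional Properties}\label{app:properties}

\subsection{MCI properties}\label{app:mci}

These properties of an importance function $\varphi$ are due to \citet{catav}.
Each is required for every game $u$ on a set $G\subseteq\F$ and every $f\in G$.

\begin{property}[Marginal Contribution]\label{p:marginal}
$\varphi(u,f)\ge u(G)-u(G\setminus\{f\})$.
\end{property}

\begin{property}[Elimination]\label{p:elimination}
$\varphi(u,f)\ge\varphi(u|_H,f)$ whenever $f\in H\subseteq G$.
\end{property}

\begin{property}[Minimalism]\label{p:minimal}
$\varphi(u,f)\le\bar\varphi(u,f)$ for every importance function $\bar\varphi$ that
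satisfies Properties~\ref{p:marginal} and~\ref{p:elimination}.
\end{property}

\subsection{SHAP properties}\label{app:shap}

These are the two properties listed in \citet[Appendix~A.2]{harel}.

\begin{property}[Triviality]\label{p:trivial}
Let $u$ be $\nu^{\D}(z)$ or $\nu^{\M}(z)$. Every $S$ with $u(S)\ne0$ contains a
feature $f$ with $\varphi(u,f)\ne0$. Every $f$ with $\varphi(u,f)\ne0$ has a
non-zero increment in $u$.
\end{property}

\begin{property}[Dummy Feature]\label{p:dummy}
If $\M$ ignores $f$, then $\varphi(\nu^{\M}(z),f)=0$.
\end{property}

\section{Proofs of the Inconsistencies}\label{app:proofs}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}}
\label{app:main}

\begin{proof}
Fix distinct $a,b\in\F$. Independently of $\D$, give four instances the local
values $\uand,\uor,u_a,u_b$, regarded as games on $\F$, and give all other
instances the zero game. Define global values by averaging. This $\nu$ is valid,
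because an average of games is a game. It is Value Consistent, because each
instance keeps its local value under its own point mass.

Suppose that $\ploc,\pglob$ are Importance Consistent and that $\pglob$ has the
MCI properties. Put $I(u)=\pglob(u,a)$. Importance Consistency at the four point
masses gives $\ploc(u,a)=I(u)$ for each of the four games. By~\eqref{eq:ie}, the
uniform distribution on the first two instances has the same global value as the
uniform distribution on the last two. They therefore have the same global score,
and hence the same mean local score:
\[
I(\uand)+I(\uor)=I(u_a)+I(u_b).
\]

\emph{The left side is at least $2$.} Marginal Contribution gives the first bound
below, and Elimination followed by Marginal Contribution gives the second:
\[
I(\uand)\ge\uand(\F)-\uand(\F\setminus\{a\})=1,\qquad
I(\uor)\ge I(\uor|_{\{a\}})\ge\uor(\{a\})-\uor(\emptyset)=1.
\]

\emph{The right side is at most $1$.} Consider the two linear scores $u(G)$ and
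$\sum_{S\subseteq G\setminus\{f\}}\Delta(u,f,S)$. Values and increments of a game
are non-negative, so each score is at least $u(G)-u(G\setminus\{f\})$, and neither
increases when $G$ shrinks. Both thus satisfy Properties~\ref{p:marginal}
and~\ref{p:elimination}, and Minimalism against them gives
\[
I(u_a)\le u_a(\F)=1,\qquad
I(u_b)\le\sum_{S\subseteq\F\setminus\{a\}}\Delta(u_b,a,S)=0.
\]
Hence $2\le1$, a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:dm}}\label{app:dm}

\begin{proof}
If $\nu^{\D}(z)\not\equiv0$, Triviality provides a feature $f$ with
$\varphi(\nu^{\D}(z),f)\ne0$. Take a perfect model $\M$ that ignores $f$.
Data-Model Consistency and Dummy Feature give
$\varphi(\nu^{\D}(z),f)=\varphi(\nu^{\M}(z),f)=0$, a contradiction.
\end{proof}

\end{document}
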